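# A Short Proof of Optimal Poisoning for Locally Differentially Private Range Query Protocols

Claude

*Autonomous unpublished manuscript*

### Abstract

Range query protocols under Local Differential Privacy (LDP) usually normalize their estimates with Norm-Sub. Liao et al. showed that an optimal poisoning attack on a layer of a tree-based protocol can be found by filling the nodes in decreasing order of their weight in the query. Their proof repeats local exchanges, with cases depending on which nodes survive normalization. We prove the same theorem with a single comparison. **The key observation is that the Norm-Sub threshold of any attack is also the threshold of an attack that fills the nodes in order.** The difference between the two objective values is then a sum of nonnegative terms. For completeness, we also give a compact proof of the grid-based guarantee, with one hypothesis corrected.

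## 1 Introduction

LDP lets a server estimate statistics from reports that users randomize themselves. Fake users can skip the randomization and send whichever reports suit an attacker. Liao et al. [1] studied this threat for range queries. We take as their main theorem the *optimal assignment theorem* [1, Theorem 1]. It reduces the attacker's optimization on a tree layer, which has one variable per node, to a search along a single path.

Their proof [1, Appendix D], the only one we know, selects two nodes that violate the desired order and modifies their counts. This approach faces three challenges:

- **Truncation.** The modification depends on which of the two nodes Norm-Sub sets to zero. There are three cases, and one of them splits again.
- **Ties.** The first case derives a contradiction from a strict gain. That gain vanishes when the two nodes have equal weight, so ties need a further argument.
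- **Termination.** The modifications must be repeated until no violation remains. Some orders of application cycle (Section 5.1), so a terminating order must be supplied.

We avoid all three by replacing the whole assignment at once. Our contributions are:

- A short, self-contained proof of the optimal assignment theorem at full strength, for arbitrary real-user reports and with ties allowed (Theorem 1, Appendix A).
- As an independent supplement, a streamlined version of the grid argument of [1], with an example showing why one of its hypotheses must be extended (Theorem 2, Appendix B).

## 2 Related Work

**LDP on Frequency and Range Query Estimation.** Wang et al. [2] introduced the frequency oracles OUE and OLH. Norm-Sub is analyzed in [3]. The tree-based protocol AHEAD [4] and the grid-based protocol HDG [5] build on these components.

**Data Poisoning Attack.** Cao et al. [6] and Cheu et al. [7] initiated the study of poisoning under LDP, and Li et al. [8] survey the area. The attacks considered here are due to Liao et al. [1]. Their local exchanges already keep the threshold fixed, and we apply that idea to all nodes simultaneously.

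**Greedy Allocation.** Filling coordinates in order of value is Dantzig's rule for the fractional knapsack problem [9]. Givan et al. [10] use it to optimize over probability intervals. Our final inequality is the classical sign argument for such rules, familiar from the Neyman–Pearson lemma [11]. Rezazadeh and Gholami Davoodi [12] obtain a related sorted structure for softmax, where the problem is linear-fractional. Our contribution is to observe that, once the threshold is fixed, the classical argument applies directly to Norm-Sub. The proofs below assume none of these results.

## 3 Background

### 3.1 Norm-Sub

Write $y_+=\max(y,0)$. Given raw estimates $f_1,\dots,f_n$, Norm-Sub outputs the values $(f_i-\delta)_+$, where the *threshold* $\delta$ solves

$$\sum_{i=1}^n (f_i-\delta)_+=1.$$

There is exactly one solution, because the sum is continuous in $\delta$, falls from $+\infty$ to $0$, and decreases strictly while positive. Adding a constant to all the $f_i$ shifts $\delta$ by that constant and leaves the output unchanged.

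### 3.2 Tree-based Approach — AHEAD

AHEAD estimates each layer of an interval tree with OUE, in which every participating user sends one bit per node. If $r_i$ of the layer's $U$ users send a 1 for node $i$, its raw estimate is

$$u\,(r_i-Uq),\qquad\text{where } q=\frac1{e^\epsilon+1},\quad u=\frac{1}{U(\frac12-q)}>0.$$

Norm-Sub is applied to each layer, and all later steps are linear. On a fixed tree, the answer to a query is therefore a weighted sum of Norm-Sub outputs. The weights are called *tree coefficients*.

### 3.3 Grid-based Approach — HDG

For $d$ attributes, HDG keeps a 1-D grid of $g_1$ cells for each attribute and a $g_2\times g_2$ grid for each pair. Each attribute is divided into $g_2$ intervals. In a grid $G$ containing attribute $i$, *strip* $(i,r)$ consists of the cells over the $r$-th interval of $i$. It has $s_G=g_1/g_2$ cells in a 1-D grid and $s_G=g_2$ cells in a 2-D grid. The weights

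$$\lambda_G=\frac{1/s_G}{(d-1)/g_2+g_2/g_1}$$

sum to 1 over the grids containing any given attribute.

Let $F_H(i,r)$ be the current total of strip $(i,r)$ in grid $H$. The *consistency step* for attribute $i$ adds

$$\frac1{s_G}\sum_{H\ni i}\lambda_H\bigl(F_H(i,r)-F_G(i,r)\bigr) \tag{1}$$

to every cell of strip $(i,r)$ in $G$. As in the analysis of [1], consistency runs once per attribute, and then Norm-Sub runs once per grid.

## 4 Threat Model

**Attack Capability.** Fix a layer with $n$ nodes, and fix the real users' reports. The attacker controls $M_L>0$ fake users on this layer. An *assignment* $A=(a_1,\dots,a_n)\in[0,M_L]^n$ records how many of them send a 1 for each node. As in [1], its entries are real numbers.

The raw estimate of node $i$ is then $b_i+ua_i$, where $b_i$ does not depend on $A$. Define

$$x_i(A,\delta)=(b_i+ua_i-\delta)_+,\qquad \Phi(A,\delta)=\sum_{i=1}^n x_i(A,\delta).$$

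Thus $\delta$ is the threshold of $A$ exactly when $\Phi(A,\delta)=1$.

**Attack Goal.** Let $c_1,\dots,c_n$ be the tree coefficients of the target query. The attacker maximizes

$$V(A)=\sum_{i=1}^n c_i\,x_i(A,\delta),\qquad\text{where }\Phi(A,\delta)=1.$$

This is the objective in [1, Eq. (11)].

## 5 Attacks

### 5.1 Main Idea

Local exchanges are awkward because a truncated node can absorb reports without changing the output. For example, take three nodes with $b_3\ge\max(b_1,b_2)+1$. The second case of the proof in [1] changes $(0,0,M_L)$ to $(0,M_L,M_L)$, and the third case can change it back.

We instead keep only the threshold $\delta$ of an optimal assignment. Starting from zero, we fill the nodes in order until the mass above $\delta$ equals 1. Compared with the original assignment, the nodes before the stopping point can only have gained mass, and those after it can only have lost mass. This holds whether or not they are truncated.

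### 5.2 Attacking AHEAD

The following is Theorem 1 of [1]. Our proof is in Appendix A.

**Theorem 1.** *Let $M_L,u>0$, let $b_1,\dots,b_n$ be arbitrary real numbers, and order the nodes so that $c_1\ge\dots\ge c_n$. Then $V$ attains its maximum on $[0,M_L]^n$ at an assignment of the form*

$$(\underbrace{M_L,\dots,M_L}_{k-1},\ t,\ 0,\dots,0) \tag{2}$$

*with $1\le k\le n$ and $0\le t<M_L$.*

**Practical Considerations.** An actual attack must round $t$. Raising one entry by $h$ cannot lower the threshold, so that node gains at most $uh$ and no other node gains. At most $uh$ mass therefore moves. For integer $M_L$, rounding $t$ to the nearest integer costs at most $u(c_1-c_n)/2$.

The theorem does need real entries. Take $M_L=1$, $u=\frac23$, $b=(\frac13,\frac13,-\frac13,\frac13)$ and coefficients $(3,2,2,0)$. The four integer assignments of the form (2) have values $\frac53,\frac{23}9,\frac52,\frac52$, whereas $(1,0,1,0)$ has the larger value $\frac{31}{12}$.

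### 5.3 Attacking HDG

Here all fake users of a grid $G$ send the same OLH report, which supports a set $S_G$ of cells. We work in the model of [1, Appendix G], where real data are uniform and estimates equal their expectations. The raw estimates in $G$ are then constant, apart from an additional

$$\Delta=\frac{\rho}{1/2-1/g}>0$$

on each cell of $S_G$. Here $\rho$ is the fraction of fake users and $g$ is the number of hash values. As in [1], the query's endpoints lie on interval boundaries.

Let $n_G(i,r)$ count the cells of $S_G$ in strip $(i,r)$. For a grid of dimension $m\in\{1,2\}$, put

$$\eta_G=\frac{1-\lambda_G}{s_G},\qquad \gamma_G=\Delta\bigl(1-(2m-1)\eta_G\bigr).$$

The next result is a version of [1, Theorem 3], proved in Appendix B.

**Theorem 2.** *Suppose that the following hold for all grids.*

1. ***Size constraint:*** $|S_G|\,\gamma_G\ge1$.
2. ***Inclusive constraint:*** *Every cell of $S_G$ lies inside the query.*
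3. ***Column constraint:*** *$|n_G(i,r)-n_H(i,r)|\le1$ for every $r$, whenever $G$ and $H$ share attribute $i$.*

*Then every cell outside the query has frequency zero after post-processing.*

**On the Constraints.** The size bounds of [1] satisfy $1/w_1=\Delta(1-2\eta_G)$ for 1-D grids and $1/w_2=\Delta(1-3\eta_G)$ for 2-D grids. With these bounds understood to be positive, their Size constraint implies ours.

The Column constraint is stated in [1] only for queried attributes, but it is also needed for the others. Take $d=2$, $g_1=16$, $g_2=g=4$ and $\rho=0.2$, so that $\Delta=0.8$. Query the first two intervals of attribute 1, and choose these supports:

- in the 2-D grid, cells $(1,1)$ and $(2,1)$;
- in the 1-D grid of attribute 1, one cell in each of the first two strips;
- in the 1-D grid of attribute 2, all four cells of the second strip.

The constraints of [1] hold, with $w_1=\frac53$ and $w_2=2$. After consistency, and up to a common constant, cell $(r,s)$ of the 2-D grid has value $0.6$ on the support, $0.4$ if $s=2$, and at most $0$ otherwise. The threshold is $0.3$, so the outside cells $(3,2)$ and $(4,2)$ each retain frequency $0.1$.

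## 6 Conclusion

The optimal assignment theorem follows from fixing the threshold, filling the nodes in order, and comparing once. The comparison uses only two facts: the outputs sum to 1, and at a fixed threshold each output is a continuous nondecreasing function of its own count.

## 7 Ethics Considerations

This paper analyzes published attacks. It involves no user data or deployed system.

## References

[1] T.-W. Liao, C.-H. Lin, Y.-L. Tsai, T. Murakami, C.-M. Yu, J. Sakuma, C.-Y. Huang, H. Kikuchi. Data poisoning attacks to locally differentially private range query protocols. arXiv:2503.03454, 2025.

[2] T. Wang, J. Blocki, N. Li, S. Jha. Locally differentially private protocols for frequency estimation. *USENIX Security*, 2017.

[3] T. Wang, M. Lopuhaä-Zwakenberg, Z. Li, B. Škorić, N. Li. Locally differentially private frequency estimation with consistency. *NDSS*, 2020.

[4] L. Du et al. AHEAD: Adaptive hierarchical decomposition for range query under local differential privacy. *ACM CCS*, 2021.

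[5] J. Yang, T. Wang, N. Li, X. Cheng, S. Su. Answering multi-dimensional range queries under local differential privacy. *PVLDB*, 2020.

[6] X. Cao, J. Jia, N. Z. Gong. Data poisoning attacks to local differential privacy protocols. *USENIX Security*, 2021.

[7] A. Cheu, A. Smith, J. Ullman. Manipulation attacks in local differential privacy. *IEEE S&P*, 2021.

[8] X. Li, X. Ren, S. Yang, Q. Han, K. Lei, H. Wang. Data poisoning attacks and defenses to local differential privacy protocols: A survey. arXiv:2612.02541, 2026.

[9] G. B. Dantzig. Discrete-variable extremum problems. *Operations Research* 5, 1957.

[10] R. Givan, S. Leach, T. Dean. Bounded-parameter Markov decision processes. *Artificial Intelligence* 122, 2000.

[11] J. Neyman, E. S. Pearson. On the problem of the most efficient tests of statistical hypotheses. *Phil. Trans. R. Soc. A* 231, 1933.

[12] N. Rezazadeh, A. Gholami Davoodi. Vertex-Softmax: Tight transformer verification via exact softmax optimization. arXiv:2605.10974, 2026.

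## A Proof of Theorem 1

*Proof.* The pairs $(A,\delta)$ with $\Phi(A,\delta)=1$ form a nonempty closed set, which is bounded because $0<\max_i(b_i+ua_i)-\delta\le1$. The continuous function $\sum_i c_ix_i$ attains its maximum on this set. Hence there is an optimal assignment $A$. Fix its threshold $\delta$.

Move an assignment $B$ from $(0,\dots,0)$ to $(M_L,\dots,M_L)$ by raising its entries continuously to $M_L$, one at a time and in order. Since $\Phi$ is nondecreasing in each entry and $\Phi(A,\delta)=1$, the value $\Phi(B,\delta)$ is at most 1 at the start and at least 1 at the end. By continuity, we can stop where it equals 1. Then $B$ has threshold $\delta$ and has the form (2), for some $k$ and some $t\in[0,M_L]$.

Both outputs sum to 1, so

$$V(B)-V(A)=\sum_{i=1}^n\,(c_i-c_k)\bigl(x_i(B,\delta)-x_i(A,\delta)\bigr)\ \ge\ 0.$$

Indeed, both factors are nonnegative for $i<k$, both are nonpositive for $i>k$, and the term $i=k$ vanishes. Thus $B$ is optimal.

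It remains to arrange $t<M_L$. If $t=M_L$ and $k<n$, describe the same $B$ by $(k+1,0)$ in place of $(k,t)$. If $t=M_L$ and $k=n$, replace $B$ by $(0,\dots,0)$, which has the same output because Norm-Sub ignores a common shift. ∎

## B Proof of Theorem 2

We follow the gap argument of [1]. Working up to an additive constant in each grid lets us treat both kinds of grid together.

*Proof.* Initially, $F_G(i,r)-\Delta n_G(i,r)$ does not depend on $r$. A consistency step for an attribute $j\ne i$ preserves this property, because it changes all the totals $F_G(i,r)$ of a grid equally. So, up to a constant on all of $G$, the adjustment (1) equals

$$\frac{\Delta}{s_G}\sum_{H\ni i}\lambda_H\bigl(n_H(i,r)-n_G(i,r)\bigr).$$

The term $H=G$ vanishes, so the Column constraint bounds this quantity by $\Delta\eta_G$ in absolute value. On a strip outside the query it is zero, by the Inclusive constraint.

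Let $G$ have dimension $m$. A cell of $S_G$ starts $\Delta$ above any outside cell. The former receives $m$ such adjustments. The latter lies in a strip outside the query, so it receives at most $m-1$ nonzero ones. Their gap after consistency is therefore at least $\gamma_G$.

If an outside cell exceeded the Norm-Sub threshold, every cell of $S_G$ would retain more than $\gamma_G$. The total output would then exceed $|S_G|\gamma_G\ge1$, a contradiction. ∎
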